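\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cp}{Cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iso}{V_{\mathrm{iso}}}

\title{The Cost of a Vector Preisach Head:\\
Sharp Rates for Heads, Dimensions and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector Preisach attention head applies hysteresis relays to every
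one-dimensional projection of a signal in $\R^d$. For each fixed $d\ge2$
we determine, up to constant factors, the cost of reproducing it with
error $\eps$ on all bounded input histories, of any length.
First, a head with a smooth density can be replaced by a sum of
$O(\eps^{-(d-k)/2})$ heads of dimension $k<d$. This is the square root of
the number given by the direct Lipschitz estimate, and it is optimal
already for the isotropic head. For scalar heads the lower bound allows
any depth, any precision and arbitrary maps between layers, provided no
position encoding reaches the heads.
Second, a summary of the history that serves all bounded densities needs
$\Theta(\eps^{-(d+1)/2})$ bits. A deterministic streaming algorithm
attains this with no logarithmic loss.
Third, when $d$ grows, a single fixed head can require exponentially many
scalar heads, and exponentially many bits, at accuracy of order $d^{-2}$.
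Both upper bounds follow from an energy inequality for the convex hulls
of the suffixes of the input.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The Preisach Attention Layer (PAL) of \citet{FrydrychPAL} builds sequence
memory from hysteresis relays. A scalar head projects each token onto a
line and remembers a stack of extrema of the resulting signal. The same
paper proposes a vector head (vPAL), whose relays are indexed by two
thresholds and a direction. This is the classical vector Preisach model
of magnetism \citep{Damlamian1983,Mayergoyz1991}.

\citet{FrydrychPAL} observes that several scalar heads can be packed into
one vector head, and describes heads and signal dimensions as
exchangeable. Open question 6(c) of that paper asks whether vector heads
face an inherent tradeoff between expressiveness and efficiency.
\citet[Section~5.5]{FrydrychStack} asks whether the minimality of the
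extremum stack has an analogue when all directions are present.

There is an easy upper bound. Turning a direction by an angle $\eps$
changes the relay states on a set of thresholds of area $O(\eps)$.
Hence $O(\eps^{-(d-1)})$ scalar heads, each holding $O(1/\eps)$ bits, give
accuracy $O(\eps)$. Standard quadrature estimates do not improve this
uniformly in the input. The response is only piecewise smooth in the
direction, and the number of pieces grows with the length of the history.

\paragraph{This paper.}
We show that directions at spacing $\sqrt\eps$ are enough, and that no
further improvement is possible. The relays depend only on the convex
hulls of the suffixes of the input, and these hulls are nested.
Interpolation between nearby directions fails where a hull has a large,
nearly flat face. Many relays are affected only if the width of the hull
grows in that direction while the face is present. We prove that the
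total amount of such growth is bounded independently of the history.

\paragraph{Main contributions.}
\begin{enumerate}
\item One smooth $d$-dimensional head costs $\Theta(\eps^{-(d-k)/2})$
heads of dimension $k$ in the worst case
(Theorems~\ref{thm:heads} and~\ref{thm:lower}). In the plane, the usual
scheme with $H$ equally spaced directions has worst-case error
$\Theta(H^{-2})$.
\item Depth does not improve this rate for scalar heads
(Theorem~\ref{thm:lower}).
\item The memory that serves all bounded densities is
$\Theta(\eps^{-(d+1)/2})$ bits, both online and offline
(Theorems~\ref{thm:memory} and~\ref{thm:lower}).
\item Head count and memory can both be exponential in $d$ for one fixed
head at inverse-polynomial accuracy (Theorem~\ref{thm:exp}).
\end{enumerate}
The tradeoff in the first question therefore exists already for heads
indexed by $(\theta,\alpha,\beta)$. For the second question we give a
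worst-case, quantitative answer.

\begin{table}[ht]
\centering
\caption{Cost of accuracy $\eps$ for a vector head of fixed dimension $d$.}
\smallskip
\begin{tabular}{lcc}
\toprule
Resource & Lipschitz estimate & This paper\\
\midrule
Scalar heads, any depth (smooth density)
 & $O(\eps^{-(d-1)})$ & $\Theta(\eps^{-(d-1)/2})$\\
Heads of dimension $k$, one layer (smooth density)
 & $O(\eps^{-(d-k)})$ & $\Theta(\eps^{-(d-k)/2})$\\
Bits (all bounded densities)
 & $O(\eps^{-d})$ & $\Theta(\eps^{-(d+1)/2})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} fixes the model and
Section~\ref{sec:energy} proves the energy inequality. The upper bounds
are in Sections~\ref{sec:heads} and~\ref{sec:memory}, and the lower bounds
are in Section~\ref{sec:lower}. Section~\ref{sec:related} compares them
with earlier work.

\section{Background}
\label{sec:background}

Let $d\ge2$. Write $B$ for the closed unit ball of $\R^d$ and $S$ for the
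unit sphere, with uniform probability measure $d\theta$. Constants
$c,C>0$ depend only on $d$ unless stated otherwise, and may change from
line to line. The closed cap with centre $\theta$ and angular radius
$\rho$ is $\Cp(\theta,\rho)$. Its measure $m(\rho)$ is proportional to
$\int_0^\rho\sin^{d-2}t\,dt$. For $0<\rho\le\rho'\le\pi/2$ this gives the
standard estimates
\begin{equation}
\label{eq:caps}
c\rho^{d-1}\le m(\rho)\le\tfrac12\sin^{d-1}\rho,
\qquad m(\rho')\le(\rho'/\rho)^{d-1}m(\rho).
\end{equation}

\subsection{Vector Preisach Heads}

\begin{definition}[Relay]
A \emph{history} is a finite sequence $u=(u_1,\dots,u_n)$ of tokens in
$B$. Let $\theta\in S$ and $\alpha>\beta$. A token $x$ \emph{sets} the
relay $(\theta,\alpha,\beta)$ if $\ip\theta x\ge\alpha$ and \emph{resets}
it if $\ip\theta x\le\beta$. In both cases it \emph{fires} the relay.
The state $\sigma_u(\theta,\alpha,\beta)$ is $1$ if the last token that
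fires the relay sets it. It is $0$ if that token resets it, or if no token
fires it.
\end{definition}

\begin{definition}[Vector head]
Let $\T=\{(\alpha,\beta):-1\le\beta<\alpha\le1\}$. The vector head with
density $\mu$ has output
\[
V_\mu(u)=\int_S G(\theta)\,d\theta,\qquad
G(\theta)=\iint_\T\mu(\theta,\alpha,\beta)\,
\sigma_u(\theta,\alpha,\beta)\,d\alpha\,d\beta .
\]
We call $\mu$ \emph{bounded} if it is measurable and $|\mu|\le1$.
We call it \emph{smooth} if it extends to a $C^3$ function on
$B\times\R^2$ whose partial derivatives of orders $0$ to $3$ are bounded
by $1$. The \emph{isotropic head} $\iso$ has $\mu=\theta_1$. It is one
component of the isotropic vector Preisach model with uniform threshold
density.
\end{definition}

\begin{definition}[Smaller heads and cascades]
A \emph{head of dimension $k$} applies the same construction to a linear
image of the tokens in $\R^k$. Its state is determined by the relays
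$(\theta,\alpha,\beta)$, with $\alpha>\beta$ real, for which $\theta$ lies
in a fixed subspace of dimension at most $k$.

A \emph{cascade} consists of $H$ scalar heads. Each holds all relays
$\alpha>\beta$ of its own real signal. The signal of head $h$ is an
arbitrary function of the current token and the current states of heads
$1,\dots,h-1$. The output is an arbitrary function of the current token,
its position and all $H$ states.
\end{definition}

A PAL-Transformer with $H$ scalar heads in total is a cascade, provided
no position encoding reaches its heads. Its depth, width and precision
are unrestricted.

\subsection{Suffix Hulls}

List the history backwards as $x_i=u_{n+1-i}$, and let
$K_i=\conv\{x_1,\dots,x_i\}$. For $0\le t\le1$ put
$K_{i+t}=(1-t)K_i+tK_{i+1}$. The sets $K_s$, $1\le s\le n$, increase with
$s$. Define
\[
a_s(\theta)=\max_{x\in K_s}\ip\theta x,\qquad
b_s(\theta)=\min_{x\in K_s}\ip\theta x,\qquad w_s=a_s-b_s .
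\]
Then $a_s$, $-b_s$ and $w_s$ are the support functions of $K_s$, $-K_s$
and $K_s-K_s$. They are nondecreasing and piecewise linear in $s$. Also
$w_1=0$ and $0\le w_s\le2$. Differentials such as $dw_s$ are taken in $s$,
and the corresponding integrals are over $[1,n]$.

The following is the classical staircase description of Preisach memory.

\begin{proposition}[Staircase]
\label{prop:stair}
Fix $\theta$. On each interval $[i,i+1]$ at most one of $a_s,b_s$ changes.
The relay $(\theta,\alpha,\beta)$ is on if and only if $\alpha\le a_i$ and
$\beta<b_i$ for some integer $i$. Put
\[
P(g)=\max_{1\le i\le n}\min(a_i,b_i+g).
\]
A relay with $\alpha-\beta=g$ is on if $\alpha<P(g)$ and off if
$\alpha>P(g)$. Moreover $P(g)=a_n$ for $g\ge w_n$, and
\begin{equation}
\label{eq:sandwich}
\min(a_s,b_s+g)\le P(g)\le\max(a_s,b_s+g)\qquad(1\le s\le n).
\end{equation}
\end{proposition}

\begin{proof}
One token cannot both raise the maximum and lower the minimum.
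A relay is on exactly when some $x_i$ sets it and none of
$x_1,\dots,x_i$ resets it. This gives all claims except
\eqref{eq:sandwich}. For its upper bound use $a_i\le a_s$ when $i\le s$,
and $b_i\le b_s$ when $i\ge s$. For its lower bound take
$i=\lceil s\rceil$ if $b$ is constant on the step containing $s$, and
$i=\lfloor s\rfloor$ otherwise.
\end{proof}

\section{The Energy of a History}
\label{sec:energy}

\subsection{Definition}

For $0<\rho\le1$, let $A_\rho f(\theta)$ be the average of $f$ over
$\Cp(\theta,\rho)$. This operator is self-adjoint on $L^2(S)$ and
preserves integrals. By symmetry it multiplies every linear function by
the same number $\lambda_\rho\in[\cos\rho,1]$. Hence
\[
\Lambda_\rho=A_\rho-\lambda_\rho I
\]
annihilates linear functions. Let $f$ be the support function of a compact
convex set, and let $x$ be a point of that set with
$\ip\theta x=f(\theta)$. The function $f-\ip\cdot x$ is nonnegative and
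vanishes at $\theta$, so
\begin{equation}
\label{eq:defect}
\Lambda_\rho f(\theta)=A_\rho\bigl[f-\ip\cdot x\bigr](\theta)\ge0 .
\end{equation}
In particular $\Lambda_\rho a_s$ and $\Lambda_\rho(-b_s)$ are nonnegative,
and their sum is $\Lambda_\rho w_s$.

\begin{definition}[Energy]
The energy of a history at direction $\theta$ and scale $\rho$ is
\[
J_\rho(\theta)=\Lambda_\rho w_n(\theta)
+\int\Lambda_\rho w_s(\theta)\;dA_\rho w_s(\theta)\ \ge0 .
\]
\end{definition}

\subsection{The Energy Inequality}

\begin{lemma}[Energy inequality]
\label{lem:energy}
Every history satisfies the following.
\begin{enumerate}
\item[(a)] $\int_SJ_\rho\,d\theta\le2\rho^2$.
\item[(b)] $\int\Lambda_\rho w_s(\theta)\,dw_s(\theta)\le2J_\rho(\theta)$
for every $\theta$.
\item[(c)] $J_\rho(\phi)\le4^{d-1}J_{2\rho}(\theta)$ if $\rho\le1/2$ and
$\theta\in\Cp(\phi,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
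We omit the subscript $\rho$ in (a) and (b).

(a) The operator $A\Lambda$ is self-adjoint. Therefore, for almost every $s$,
\[
\frac{d}{ds}\int_S\Lambda w_s\cdot Aw_s\,d\theta
=2\int_S\Lambda w_s\cdot A\dot w_s\,d\theta .
\]
Integrating in $s$, and using $w_1=0$, $\Lambda w_n\ge0$ and $w_n\le2$,
we get
\[
\int_SJ=\int_S\Lambda w_n\,\bigl(1+\tfrac12Aw_n\bigr)
\le2\int_S\Lambda w_n=2(1-\lambda)\int_Sw_n\le2\rho^2 .
\]

(b) We have $\lambda\,dw_s=dAw_s-d\Lambda w_s$. Thus
\[
\lambda\int\Lambda w_s\,dw_s
=\int\Lambda w_s\,dAw_s-\tfrac12(\Lambda w_n)^2\le J,
\]
and $\lambda\ge\cos1>1/2$.

(c) Since $\Cp(\phi,\rho)\subset\Cp(\theta,2\rho)$, \eqref{eq:caps} gives
\begin{equation}
\label{eq:doubling}
A_\rho f(\phi)\le2^{d-1}A_{2\rho}f(\theta)\qquad\text{for all }f\ge0 .
\end{equation}
Choose $x\in K_s-K_s$ with $\ip\theta x=w_s(\theta)$, and put
$f=w_s-\ip\cdot x\ge0$. By \eqref{eq:defect} and \eqref{eq:doubling},
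\[
\Lambda_\rho w_s(\phi)=\Lambda_\rho f(\phi)\le A_\rho f(\phi)
\le2^{d-1}\Lambda_{2\rho}w_s(\theta).
\]
Applying \eqref{eq:doubling} also to $\dot w_s\ge0$ proves the claim.
\end{proof}

\begin{remark}[Geometric meaning]
As $\rho\to0$, the operator $\rho^{-2}\Lambda_\rho$ tends to a multiple of
$\Delta_S+d-1$. On support functions, the quadratic form of this operator
is a multiple of the second intrinsic volume \citep{Schneider2014}.
Part (a) is thus a finite-scale version of the fact that this volume is
bounded for $K_n-K_n$. We do not use this interpretation below.
\end{remark}

\section{Exchanging Dimensions for Heads}
\label{sec:heads}

\subsection{The Response is Locally Close to a Quadratic}

\begin{lemma}[Local approximation]
\label{lem:quad}
Let $\mu$ be smooth, $\rho\le1/4$ and $\phi\in S$. For every history there
is a polynomial $Q$ on $\R^d$ of degree at most $2$ such that
\[
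|G(\theta)-Q(\theta)|\le C\bigl(J_{4\rho}(\phi)+\rho^2\bigr)
\qquad\text{for all }\theta\in\Cp(\phi,\rho).
\]
\end{lemma}

\begin{proof}
Put $F(\theta,\alpha,b)=\int_{-1}^b\mu(\theta,\alpha,\beta)\,d\beta$.
By Proposition~\ref{prop:stair},
\begin{equation}
\label{eq:line}
G(\theta)=\int_{-1}^{\ip\theta{x_1}}F(\theta,\alpha,\alpha)\,d\alpha
+\int F(\theta,a_s,b_s)\,da_s .
\end{equation}
We replace $a_s$ and $b_s$ by linear functions of $\theta$, estimate the
change in \eqref{eq:line}, and expand the result.

\emph{Linear fits.}
Let $Lf\in\R^d$ be the vector for which $\ip\cdot{Lf}$ is the
least-squares linear fit to $f$ on $\Cp(\phi,\rho)$. Consider a linear
function $\ell=\ip\cdot v$, where $v=t\phi+v^\perp$ and
$v^\perp\perp\phi$. By symmetry of the cap,
$A_\rho(\ell^2)(\phi)\ge c(t^2+\rho^2|v^\perp|^2)$. Consequently
\[
\sup_{\Cp(\phi,\rho)}|\ell|+\rho|v|\le C\,A_\rho(\ell^2)(\phi)^{1/2}.
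\]
When $v=Lf$, orthogonality gives
$A_\rho(\ell^2)(\phi)=A_\rho(f\ell)(\phi)
\le A_\rho|f|(\phi)\sup_{\Cp(\phi,\rho)}|\ell|$. Hence
\begin{equation}
\label{eq:fit}
\sup_{\theta\in\Cp(\phi,\rho)}|\ip\theta{Lf}|+\rho|Lf|
\le C\,A_\rho|f|(\phi).
\end{equation}

Set $p_s=La_s$ and $q_s=Lb_s$, and write $\tilde a_s=\ip\theta{p_s}$ and
$\tilde b_s=\ip\theta{q_s}$. Note that $p_1=q_1=x_1$. At every
$\theta\in\Cp(\phi,\rho)$ we claim that
\begin{align}
|\tilde a_s-a_s|+|\tilde b_s-b_s|&\le C\,\Lambda_{2\rho}w_s(\theta),
\label{eq:close}\\
|d\tilde a_s|+|d\tilde b_s|+\rho|dp_s|&\le C\,dA_{2\rho}w_s(\theta),
\label{eq:speed}\\
|p_s|+|q_s|&\le C.\label{eq:size}
\end{align}
For \eqref{eq:close}, choose $x\in K_s$ with $\ip\theta x=a_s(\theta)$ and
put $f=a_s-\ip\cdot x\ge0$. Then $\tilde a_s-a_s=\ip\theta{Lf}$, and we
apply \eqref{eq:fit}, \eqref{eq:doubling} and \eqref{eq:defect}.
For \eqref{eq:size}, choose $x$ to be a maximiser at $\phi$ instead.
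Then $0\le f\le2\rho$ on the cap, so $|p_s-x|\le C$ by \eqref{eq:fit}.
Both arguments also apply to $-b_s$. Finally, \eqref{eq:speed} follows
from \eqref{eq:fit} and \eqref{eq:doubling}, because
$|\dot a_s|+|\dot b_s|=\dot w_s$.

\emph{The change in the response.}
Define $\tilde G$ by \eqref{eq:line} with $\tilde a,\tilde b$ in place of
$a,b$. Fix $\theta\in\Cp(\phi,\rho)$. For $0\le t\le1$ let
\[
a^t=a+t(\tilde a-a),\qquad b^t=b+t(\tilde b-b),\qquad
I(t)=\int F(\theta,a^t_s,b^t_s)\,da^t_s .
\]
Differentiating in $t$ and integrating by parts in $s$ gives
\[
I'(t)=F(\theta,a_n^t,b_n^t)(\tilde a_n-a_n)
+\int\mu(\theta,a^t_s,b^t_s)
\bigl[(\tilde b_s-b_s)\,da^t_s-(\tilde a_s-a_s)\,db^t_s\bigr].
\]
By \eqref{eq:close}--\eqref{eq:size} and Lemma~\ref{lem:energy}(b),(c),
\[
|G(\theta)-\tilde G(\theta)|
\le C\Bigl(\Lambda_{2\rho}w_n
+\int\Lambda_{2\rho}w_s\,(dw_s+dA_{2\rho}w_s)\Bigr)(\theta)
\le CJ_{2\rho}(\theta)\le CJ_{4\rho}(\phi).
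\]

\emph{Expansion.}
The function $\tilde G$ is defined for all $\theta\in B$. Its first term
has bounded derivatives up to order $3$. Its second term is
\[
\int F\bigl(\theta,\ip\theta{p_s},\ip\theta{q_s}\bigr)\,\ip\theta{dp_s}.
\]
By \eqref{eq:speed} and \eqref{eq:size}, the derivatives of this term up to
order $3$ are at most $C\int|dp_s|\le C/\rho$. The second-order Taylor
polynomial $Q$ of $\tilde G$ at $\phi$ therefore has error at most
$(C/\rho)\rho^3$ on the cap.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Exchange rate]
\label{thm:heads}
Let $1\le k<d$, $0<\eps<1$, and let $\mu$ be smooth. There is a sum of at
most $C\eps^{-(d-k)/2}$ heads of dimension $k$ that is within $\eps$ of
$V_\mu$ on every history. Their projections do not depend on $\mu$.
\end{theorem}

\begin{proof}
Write $\theta=\theta(y,\xi)=(y,\sqrt{1-|y|^2}\,\xi)$, where
$y\in\R^{k-1}$ and $\xi$ is a unit vector in $\R^{d-k+1}$. For $k=1$ there
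is no $y$. When $\theta$ is uniform, $y$ and $\xi$ are independent and
$\xi$ is uniform.

Partition the $\xi$-sphere into $O(\rho^{-(d-k)})$ cells of angular
diameter at most $\rho$. Apply Carath\'eodory's theorem to the mean, over
a cell $D$, of the vector of all monomials of degree at most $2$. This
gives at most $C$ nodes $\xi_h\in\overline D$ and weights $c_h\ge0$ that
integrate every such monomial exactly over $D$. In particular the weights
sum to the measure $|D|$.

Fix $y$ and $\xi_0\in D$. All points $\theta(y,\xi)$ with
$\xi\in\overline D$ lie in $\Cp(\theta(y,\xi_0),\rho)$. A quadratic in
$\theta$ is also a quadratic in $\xi$. By Lemma~\ref{lem:quad}, the rule on
$D$ integrates $G(\theta(y,\cdot))$ with error at most
\[
C|D|\bigl(J_{4\rho}(\theta(y,\xi_0))+\rho^2\bigr).
\]
Average this bound over $\xi_0\in D$, sum over the cells, and take the
expectation in $y$. Lemma~\ref{lem:energy}(a) yields
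\[
\Bigl|V_\mu(u)-\sum_hc_h\,\mathbb E_y\,G(\theta(y,\xi_h))\Bigr|
\le C\int_S(J_{4\rho}+\rho^2)\,d\theta\le C\rho^2 .
\]
The $h$-th term integrates $G$ over a unit hemisphere of
$\R^{k-1}\oplus\R\xi_h$, with weight proportional to
$(1-|y|^2)^{(d-k)/2}$. It is thus the output of a head of dimension $k$.
Take $\rho=c\sqrt\eps$.
\end{proof}

\begin{corollary}[Equally spaced directions]
Let $d=2$, let $\mu$ be smooth, and let $\phi_1,\dots,\phi_H$ be equally
spaced on the circle. Then
$|V_\mu(u)-H^{-1}\sum_hG(\phi_h)|\le CH^{-2}$ for every history.
\end{corollary}

\begin{proof}
We may assume $\rho=2\pi/H\le1/8$. The Taylor expansion in
Lemma~\ref{lem:quad} can be taken in the polar angle, with the same bound.
So Simpson's rule on the arc $\Cp(\phi_h,\rho)$ has error at most
$CH^{-1}(J_{4\rho}(\phi_h)+\rho^2)$. The $H$ arcs cover the circle twice,
and half the sum of their Simpson rules is the stated rule.
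By Lemma~\ref{lem:energy}(c),(a), the total error is at most
$C\int_S(J_{8\rho}+\rho^2)\le C\rho^2$.
\end{proof}

\begin{remark}[Threshold grids]
For $k=1$ the approximant is one multi-head PAL layer with a linear
readout. Its thresholds can be put on a grid of spacing $\eps$ at an extra
error $O(\eps)$. Indeed, a staircase meets $O(1/\eps)$ grid cells, and the
weights $c_h$ sum to $1$.
\end{remark}

\section{Streaming Memory}
\label{sec:memory}

We now drop smoothness. The density may be chosen after the history has
been read, and it may vanish near every direction that the algorithm
monitors.

\begin{definition}[Summary]
An \emph{$\eps$-summary} assigns to each history $u$ a state in a finite
set. From this state a decoder estimates $V_\mu(u)$ within $\eps$ for
every bounded $\mu$. Its size in bits is the binary logarithm of the
number of states. It is \emph{streaming} if the next state is a function
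of the present state and the next token.
\end{definition}

\subsection{Tagged Records}

\begin{lemma}[Approximate maximisers]
\label{lem:near}
There is $C_0=C_0(d)\ge1$ with the following property. Let
$\rho=C_0\delta\le1$ and $\theta\in\Cp(\phi,\delta)$. Let $f$ be the
support function of a compact convex set containing $x$ and $z$. Suppose
that $\ip\theta x=f(\theta)$ and $\ip\phi z\ge f(\phi)-t$. Write
$z-x=-e\theta+v$ with $v\perp\theta$, so that
$e=f(\theta)-\ip\theta z\ge0$. Then
\[
e\le\Lambda_\rho f(\theta)+4t,\qquad
2\delta|v|\le\Lambda_\rho f(\theta)+2t .
\]
\end{lemma}

\begin{proof}
For $\xi\in S$ we have
$f(\xi)-\ip\xi x\ge\ip\xi{z-x}_+\ge\ip\xi v_+-e$.
The average of $\ip\xi v_+$ over $\Cp(\theta,\rho)$ is at least
$c\rho|v|$, which is at least $4\delta|v|$ if $C_0$ is large. So
\eqref{eq:defect} gives
\[
4\delta|v|\le\Lambda_\rho f(\theta)+e .
\]
Also $-t\le\ip\phi{z-x}\le-e/2+\delta|v|$, so $e\le2t+2\delta|v|$.
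Combining the two inequalities gives both claims.
\end{proof}

Fix a small $\delta$, and put $\eta=\delta^2$ and $\rho=C_0\delta\le1/2$.
Let $\Phi\subset S$ be a maximal set with pairwise angles greater than
$\delta$. Then $|\Phi|\le C\delta^{-(d-1)}$, and every direction is within
$\delta$ of $\Phi$.

\begin{definition}[Record list]
Fix $\phi\in\Phi$. The \emph{level} of a token $x$ is
$\nu(x)=\lfloor\ip\phi x/\eta\rfloor$. Let $x^\perp$ be its component
orthogonal to $\phi$. Its \emph{tag} $\hat x$ is the sum of
$\eta\nu(x)\phi$ and the rounding of $x^\perp$ to a cubic lattice of
spacing $\delta/\sqrt d$ in $\phi^\perp$.

A token is an \emph{upper record} if its level is strictly greater than
the levels of all more recent tokens. \emph{Lower records} are defined
symmetrically. The newest token is both. The \emph{record list} of $\phi$
contains the tags of all records in order of arrival.
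\end{definition}

The summary consists of the $|\Phi|$ record lists. When a token arrives,
append its tag to each list and delete the entries that have ceased to be
records. A non-record never becomes a record, and deleting it changes no
suffix maximum or minimum of the levels. The update is therefore exact,
and rounding errors do not accumulate.

To decode direction $\theta$, take a nearest $\phi\in\Phi$ and run the
relays $(\theta,\alpha,\beta)$ on the record list of $\phi$. Call the
result $\hat\sigma(\theta,\alpha,\beta)$. The estimate of $V_\mu(u)$ is
the integral of $\mu\hat\sigma$ over $S\times\T$.

\begin{lemma}[Accuracy]
\label{lem:accuracy}
For every $\theta$,
$\iint_\T|\sigma_u-\hat\sigma|\,d\alpha\,d\beta\le C(J_\rho(\theta)+\eta)$.
\end{lemma}

\begin{proof}
Let $a_i'$ and $b_i'$ be the maximum and minimum of $\ip\theta{x_j}$ over
the records $x_j$ with $j\le i$. Interpolate them linearly. Let $P'$ and
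$\hat P$ be the functions of Proposition~\ref{prop:stair} for the
unrounded records and for their tags. Since
$|\ip\theta{x-\hat x}|\le\eta+\delta^2=2\eta$, we have
$|P'-\hat P|\le2\eta$.

Among $x_1,\dots,x_i$, some record has maximal level. Its projection on
$\phi$ is within $\eta$ of $a_i(\phi)$. The same holds for the minimum.
Apply Lemma~\ref{lem:near} to $K_i$ and $-K_i$, and interpolate. At
direction $\theta$ we obtain
\[
a_s-E_s\le a_s'\le a_s,\qquad b_s\le b_s'\le b_s+E_s,
\qquad E_s=\Lambda_\rho w_s(\theta)+4\eta .
\]
At most one of $a',b'$ changes on each step, so \eqref{eq:sandwich} holds
for $P',a',b'$ as well. At $g=w_s$ it gives $P(g)=a_s$ and
$|P'(g)-a_s|\le E_s$. For $g\ge w_n$ we have
$|P(g)-P'(g)|=a_n-a'_n\le E_n$. The area of disagreement is thus at most
\[
\int_0^2|P(g)-\hat P(g)|\,dg\le\int E_s\,dw_s+2E_n+4\eta .
\]
Lemma~\ref{lem:energy}(b) completes the proof.
\end{proof}

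Writing each tag in full would cost a factor $\log(1/\eps)$. The energy
removes this factor too, because it controls the distance between
successive records.

\begin{lemma}[Size]
\label{lem:size}
The record list of $\phi$ can be written as a word of length at most
$C(\eta^{-1}+\eta^{-2}J_\rho(\phi))$ over an alphabet depending only on $d$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_r$ be the upper records, newest first, with levels
$\nu_1<\dots<\nu_r$. Both $r$ and $\nu_r-\nu_1$ are at most $C/\eta$. Put
$D_j=|z_{j+1}^\perp-z_j^\perp|$ and $t_j=(\nu_{j+1}-\nu_j+2)\eta$.
Then $\sum_jt_j\le C$.

For $j\le r-3$, the function $s\mapsto a_s(\phi)$ crosses the whole interval
\[
I_j=\bigl[(\nu_{j+1}+1)\eta,\ (\nu_{j+1}+2)\eta\bigr].
\]
While it lies in $I_j$, both $z_j$ and $z_{j+1}$ belong to $K_s$, and
their projections on $\phi$ are within $t_j$ of $a_s(\phi)$. Apply
Lemma~\ref{lem:near} to both points, with $\theta=\phi$ and the same $x$.
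The triangle inequality gives
\[
\delta D_j\le\Lambda_\rho a_s(\phi)+2t_j
\le\Lambda_\rho w_s(\phi)+2t_j .
\]
Integrate against $da_s(\phi)$ over these times and sum over $j$. The
intervals $I_j$ have length $\eta$ and disjoint interiors, and
$da_s\le dw_s$. By Lemma~\ref{lem:energy}(b),
\[
\eta\delta\sum_{j\le r-3}D_j\le2J_\rho(\phi)+C\eta .
\]
There are at most two other terms $D_j$, each at most $2$. Hence
$\sum_jD_j/\delta\le C(\eta^{-1}+\eta^{-2}J_\rho(\phi))$.

Write the integer coordinates of $\hat z_1$ and of each difference
$\hat z_{j+1}-\hat z_j$ in unary, with signs and separators. This takes at
most $C(\eta^{-1}+\sum_jD_j/\delta)$ symbols. Do the same for the lower
records. One more symbol per record specifies how the two sequences
interleave.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Streaming summary]
\label{thm:memory}
For $0<\eps<1$ there is a deterministic streaming $\eps$-summary with at
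most $C\eps^{-(d+1)/2}$ bits.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:accuracy} and~\ref{lem:energy}(a), the $L^1$ distance
between $\sigma_u$ and $\hat\sigma$ on $S\times\T$ is at most $C\eta$.
This bounds the error for all bounded $\mu$ at once.

The caps $\Cp(\phi,\delta/2)$, $\phi\in\Phi$, are disjoint. Average
Lemma~\ref{lem:energy}(c) over each of them to get
\[
\sum_{\phi\in\Phi}J_\rho(\phi)\le C\delta^{-(d-1)}\int_SJ_{2\rho}
\le C\delta^{-(d-1)}\eta .
\]
By Lemma~\ref{lem:size}, the lists have total length at most
$C\delta^{-(d-1)}/\eta=C\delta^{-(d+1)}$ for every history.
Take $\delta=c\sqrt\eps$.
\end{proof}

\section{Expressiveness Separation}
\label{sec:lower}

\subsection{Writing Independent Bits into a Vector Head}

Let $0<\tau\le1/4$ and $\kappa=\cos\tau$. Choose
$v_1,\dots,v_M\in\Cp(e_1,\pi/3)$ with pairwise angles greater than
$2\tau$, where $M\ge c\tau^{-(d-1)}$. Put $C_j=\Cp(v_j,\tau)$. On each
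$C_j$ we have $\theta_1\ge1/4$, and the $2M$ caps $\pm C_j$ are disjoint.

Fix a finite list $Z$ of points, closed under negation, such that
$\kappa B\subset\conv Z\subset\frac{1+\kappa}2B$. Let $\zeta$ be the
support function of $\conv Z$. Let $r_i=\kappa^i$, $0\le i<R$, be the
powers of $\kappa$ in $[1/2,1]$. Then $R\ge c\tau^{-2}$.

\begin{definition}[Schedule]
The \emph{pair} $(i,j)$ is the word $(-r_iv_j,\,r_iv_j)$ if its bit is $1$,
and the reversed word if its bit is $0$. A \emph{schedule} consists of
rounds $i=0,\dots,R-1$, in this order. Round $i$ is a list of pairs
$(i,j)$, possibly with repetitions, followed by the \emph{sweep} $r_iZ$.
Some pairs that occur exactly once are declared \emph{free}. All other
occurrences have fixed bits. An assignment $\omega$ of bits to the free
pairs gives a history $u^\omega$.
\end{definition}

The \emph{block} of the pair $(i,j)$ is
\[
\Omega_{ij}=\bigl\{(\theta,\alpha,\beta):\
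\alpha\text{ and }{-\beta}\text{ both lie in }
\bigl(r_i\zeta(\theta),\ r_i|\ip\theta{v_j}|\,\bigr]\bigr\}.
\]
Since $\zeta\ge\kappa$, its directions lie in $C_j\cup-C_j$, and its
thresholds $\alpha$ lie in $(\kappa r_i,r_i]$. So the blocks are disjoint.

\begin{lemma}[Independent bits]
\label{lem:bits}
Each block has measure at least $c\tau^{d+3}$. If $(i,j)$ is free, a relay
in $\Omega_{ij}$ has final state $\omega_{ij}$ when $\theta\in C_j$, and
$1-\omega_{ij}$ when $\theta\in-C_j$. Relays outside the blocks of the
free pairs have final states independent of $\omega$.
\end{lemma}

\begin{proof}
For $\theta\in\Cp(v_j,\tau/2)$, the interval defining the block has length
at least $\frac12(\cos\frac\tau2-\cos^2\frac\tau2)\ge c\tau^2$. This gives
the measure bound.

Take a relay in $\Omega_{ij}$ with $\theta\in C_j$. It is set by $r_iv_j$
and reset by $-r_iv_j$. Every token $x$ after this pair satisfies
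$|\ip\theta x|\le r_i\zeta(\theta)$. For the other pairs of round $i$ this
holds because the caps are disjoint. For the sweep it holds by definition,
and in later rounds $|x|\le\kappa r_i$. So no later token fires the relay.
The case $\theta\in-C_j$ is symmetric.

For an arbitrary relay, consider the last pair or sweep that fires it, if
there is one. Its place in the schedule does not depend on $\omega$. The
final state can depend on $\omega$ only if this is a free pair $(i,j)$ in
which one token sets the relay and the other resets it. Then $\alpha$ and
$-\beta$ are at most $r_i|\ip\theta{v_j}|$. The sweep $r_iZ$ does not fire
the relay, so both exceed $r_i\zeta(\theta)$. Thus the relay lies in
$\Omega_{ij}$.
\end{proof}

Changing a free bit from $0$ to $1$ therefore raises $\iso$ by
$\int_{\Omega_{ij}}|\theta_1|\ge c\tau^{d+3}$. If every round has at least
$M/2$ free pairs, the two constant assignments satisfy
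\begin{equation}
\label{eq:gap}
\iso(u^{\mathbf 1})-\iso(u^{\mathbf 0})\ge c\,MR\,\tau^{d+3}\ge c\tau^2 .
\end{equation}

\subsection{Wiping a Cascade}

Repeating a few well-chosen pairs makes a cascade forget all the others.

\begin{lemma}[Wiping at any depth]
\label{lem:wipe}
Start a cascade of $H$ scalar heads in any state. Let $X_{j0},X_{j1}$,
$1\le j\le M$, be nonempty words of tokens, where $M>2H$. There are a set
$I$ of at most $2H$ indices and words $U,Y$ with the following properties.
Both $U$ and $Y$ are concatenations of words $X_{j\omega}$ with $j\in I$.
If $q$ is the state after $U$, then $X_{j\omega}Y$ takes $q$ to itself for
every $j\notin I$ and $\omega\in\{0,1\}$.
\end{lemma}

\begin{proof}
We use induction on $H$. For $H=0$, take $I$, $U$ and $Y$ empty.

Suppose $I,U,Y,q$ work for the first $H-1$ heads. For $j\notin I$ put
$W_{j\omega}=X_{j\omega}Y$. When the first $H-1$ heads start in $q$, this
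word returns them to $q$ and sends a fixed finite sequence of reals to
head $H$. Among these finitely many words, let $W^+$ produce the largest
signal value and let $W^-$ produce the smallest. Add their indices to $I$,
and put
\[
U'=UW^+W^-,\qquad Y'=YW^+W^- .
\]
After $U'$, read $X_{j\omega}Y'=W_{j\omega}W^+W^-$ for a remaining index
$j$. The first $H-1$ heads are in $q$ before and after each of the three
factors.

If $W^+W^-$ fires a relay of head $H$, then the final state of that relay
is determined by the signal of $W^+W^-$. It is therefore the same as after
$U'$. Otherwise both extreme signal values lie strictly between the
thresholds of the relay. In that case $W_{j\omega}$ does not fire it
either, and its state is unchanged.
\end{proof}

\subsection{Matching Lower Bounds}

We use the Gilbert--Varshamov bound in the following form: $\{0,1\}^N$
contains at least $e^{N/8}$ words at pairwise Hamming distance at least
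$N/4$. This follows from greedy selection and Hoeffding's inequality.

\begin{theorem}[Optimality]
\label{thm:lower}
Let $\eps>0$ be sufficiently small in terms of $d$.
\begin{enumerate}
\item[(a)] Let $1\le k<d$. Suppose some function of the current token,
its position and the states of $H$ heads of dimension $k$ is within $\eps$
of $\iso$ on every history. Then $H\ge c\eps^{-(d-k)/2}$.
\item[(b)] A cascade that is within $\eps$ of $\iso$ on every history has
at least $c\eps^{-(d-1)/2}$ heads.
\item[(c)] Every $\eps$-summary, streaming or not, has at least
$c\eps^{-(d+1)/2}$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau=C\sqrt\eps$, with $C$ so large that the gaps $c\tau^2$ in
\eqref{eq:gap} and in (c) below exceed $2\eps$. All histories from one
schedule have the same length and the same last token.

(a) Let $E$ be the subspace of one head. Any cap $C_j$ that meets $E$ lies
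within angle $2\tau$ of $E\cap S$. This neighbourhood has measure at most
$C\tau^{d-k}$, so $E$ meets at most $C\tau^{1-k}$ of the disjoint caps.
If $H\le c\tau^{-(d-k)}$, then for at least $M/2$ indices $j$ the caps
$\pm C_j$ miss all $H$ subspaces. In each round, list the pairs with these
indices once and declare them free. By Lemma~\ref{lem:bits}, each head has
the same state after $u^{\mathbf 0}$ as after $u^{\mathbf 1}$. This
contradicts \eqref{eq:gap}.

(b) Suppose $H\le M/4$. We build a schedule round by round, keeping the
state of the cascade between rounds independent of the free bits.
At the start of round $i$, apply Lemma~\ref{lem:wipe} to the current state,
taking $X_{j\omega}$ to be the pair $(i,j)$ with bit $\omega$. The round
consists of $U$, then $X_{j\omega_{ij}}Y$ for each $j\notin I$, and then
the sweep. The pairs with $j\notin I$ occur once, and we declare them free.
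There are at least $M/2$ of them, and the state after the round does not
depend on their bits. The cascade thus gives the same output on
$u^{\mathbf 0}$ and $u^{\mathbf 1}$, contradicting \eqref{eq:gap}.

(c) List each of the $N=MR\ge c\tau^{-(d+1)}$ pairs once, and declare all
of them free. Let $\omega\ne\omega'$ be Gilbert--Varshamov codewords.
By Lemma~\ref{lem:bits},
\[
\|\sigma_{u^\omega}-\sigma_{u^{\omega'}}\|_{L^1(S\times\T)}
\ge cN\tau^{d+3}\ge c\tau^2>2\eps .
\]
The bounded density $\mu=\sigma_{u^\omega}-\sigma_{u^{\omega'}}$ separates
the two outputs by this distance. Hence the summary takes at least
$e^{N/8}$ values.
\end{proof}

In particular, no finite family of scalar extremum stacks determines the
output of the isotropic head exactly, even in the plane.

\subsection{Growth with the Dimension}

The constants above depend on $d$. The next result shows that the
exponential cost is already present at moderate accuracy.

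\begin{theorem}[Exponential cost of one head]
\label{thm:exp}
There is an absolute constant $c>0$ such that, for every $d\ge2$, some
density $\mu$ with values in $\{0,1\}$ has the following properties.
A cascade that computes $V_\mu$ within $c/d^2$ on all histories has at
least $c(4/3)^d$ heads. A deterministic streaming algorithm that does so
uses at least $c(4/3)^d$ bits, even if it is designed for $\mu$ and is told
the position of each token.
\end{theorem}

\begin{proof}
All constants in this proof are absolute. Let $\tau=1/2$,
$\tau'=(1+1/d)\tau\le3/4$ and $M=\lceil1/(4m(\tau'))\rceil$.
By \eqref{eq:caps},
\[
M\ge\tfrac12(4/3)^{d-1},\qquad m(\tau)\ge m(\tau')/e\ge1/(4eM).
\]
Choose $v_1,\dots,v_M$ independently and uniformly in $S$. Let $D_j$ be
$\Cp(v_j,\tau)$ with all caps $\Cp(\pm v_i,\tau')$, $i\ne j$, removed.
The sets $D_j$ are disjoint, and
\[
\mathbb E|D_j|\ge m(\tau)\bigl(1-2(M-1)m(\tau')\bigr)\ge m(\tau)/2 .
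\]
Fix a choice for which the mean of the measures $|D_j|$ is at least
$m(\tau)/2$. Since $|D_j|\le m(\tau)$, there are $N\ge M/3$ indices with
$|D_j|\ge m(\tau)/4$. Keep only these indices, and define
\[
\Omega_j=\{(\theta,\alpha,\beta):\theta\in D_j,\
\alpha\text{ and }{-\beta}\text{ both lie in }(\cos\tau',\cos\tau]\}.
\]
We have $\cos\tau-\cos\tau'\ge1/(5d)$, so $|\Omega_j|\ge c_1/(Nd^2)$.
Let $\mu$ be the indicator of $\bigcup_j\Omega_j$.

A relay in $\Omega_j$ is set by $v_j$ and reset by $-v_j$. It is not fired
by $0$ or by $\pm v_i$ with $i\ne j$. Put $X_{j1}=(-v_j,v_j)$ and
$X_{j0}=(v_j,-v_j)$. On a history formed from these words and zeros, in
which every index occurs, we have
\[
V_\mu=\sum_j\omega_j|\Omega_j|,
\]
where $\omega_j$ is the last bit used for index $j$.

For a cascade with $H\le N/4$, apply Lemma~\ref{lem:wipe}. Read $U$, then
$X_{j\omega_j}Y$ for each $j\notin I$, and then $0$. The output of the
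cascade does not depend on these bits. But $V_\mu$ changes by at least
$c_1/(2d^2)$ between the two constant assignments.

For a streaming algorithm, read $X_{1\omega_1}\cdots X_{N\omega_N}$, where
$\omega$ is a Gilbert--Varshamov codeword. Suppose two codewords
$\omega,\omega'$ lead to the same state. After exchanging them if
necessary, there is a set of at least $N/8$ indices on which $\omega_j=1$
and $\omega'_j=0$. Append $X_{j0}$ for every index outside this set, and
then $0$. The algorithm gives equal outputs, while the true outputs differ
by at least $c_1/(8d^2)$. For small $c$ this is impossible, so there are at
least $e^{N/8}$ states.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Preisach attention.}
PAL and vPAL are due to \citet{FrydrychPAL}. That paper also discusses
measures on products of threshold planes and a domain-rotation term,
which we do not treat. \citet{FrydrychStack,FrydrychMemory} studies exact
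minimality and update costs for the scalar stack. These papers do not give
approximation rates or lower bounds for vector heads.

\paragraph{Vector hysteresis.}
The superposition of scalar models over directions goes back to
\citet{Damlamian1983} and to Mayergoyz; see \citet{Mayergoyz1991}, which
also contains the staircase and the wiping property. The practical cost of
evaluating many directions motivates the comparison of
\citet{Nierla2019}. \citet{Ortiz2026} prove sharp encoding rates for a
different operator, the vector play, with error normalised by the
variation of the input. Our bounds place no restriction on variation.
We know of no earlier sharp rate, uniform over histories, for the number
of directions or the memory of the directional model.

\paragraph{Convex approximation and sliding windows.}
Caps of radius $\sqrt\eps$ and depth $\eps$ underlie the entropy bound
$\Theta(\eps^{-(d-1)/2})$ for a single convex body
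\citep{Dudley1974,Bronshtein1976}. Our lower bounds repeat this classical
packing on nested spheres and store bits in the order of antipodal visits.

The exponent $(d+1)/2$ also occurs in the sliding-window diameter
algorithm of \citet{ChanSadjad2006}, which keeps approximate suffix extrema
along a net of directions. Our record lists use that idea. The diameter
is recovered from such a net with quadratic error, but the width in a
given direction is not. The theory of $\eps$-kernels
\citep{Agarwal2004,Chan2006} recovers all widths of one point set using
nearest-point probes. Here the energy inequality shows that linear probes
suffice for the relay states of the whole history. It also gives the bit
bound without a logarithm and the quadrature theorem.

\paragraph{Heads and depth.}
\citet{Amsel2024} prove tradeoffs between rank and head count for standard
attention. Their setting has no hysteresis. Our lower bound at arbitrary
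depth rests on the wiping property. The view of a layered recurrent
network as a cascade of automata is used, for example, by
\citet{Knorozova2023}.

\section{Conclusion}

For fixed $d$, and uniformly over histories, we have shown that:
\begin{enumerate}
\item a smooth vector head costs $\Theta(\eps^{-(d-k)/2})$ heads of
dimension $k$ in the worst case;
\item one layer of scalar heads with a linear readout attains the best
rate available to any cascade;
\item the memory serving all bounded densities has
$\Theta(\eps^{-(d+1)/2})$ bits and can be maintained online.
\end{enumerate}
Passing from dimensions to heads can also be exponentially expensive in
$d$ at accuracy of order $d^{-2}$.

\paragraph{Open questions.}
\begin{enumerate}
\item \emph{A known density.} Theorem~\ref{thm:lower}(c) concerns summaries
that serve all densities. What is the sharp memory exponent for $\iso$
alone?
\item \emph{Deep vector heads.} Does Theorem~\ref{thm:lower}(a) survive for
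$k\ge2$ when the heads are stacked with nonlinear maps between them?
\item \emph{Short histories.} The words in Lemma~\ref{lem:wipe} can have
length exponential in $H$. Can very deep cascades do better on histories
of length polynomial in $1/\eps$?
\end{enumerate}

\section*{Broader Impact Statement}

The results are worst-case mathematical bounds. They may help in choosing
the number of directions in hysteresis simulations and in sizing the
memory of sequence models. We report no experiments.

\end{document}
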